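\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Tangent-Line Proof for Distributed Estimation with Strategic Data Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator that buys data from self-interested sensors can observe neither their effort nor their honesty. For a Gaussian model, Chen, Ghavidel, Gupta, and Huang gave a payment rule under which prescribed efforts and truthful reports form a Nash equilibrium, with each sensor paid exactly its cost in expectation. Their theorem assumes a differential inequality on the costs. We give a shorter proof under the same hypothesis. The inequality says that cost times posterior precision has a positive second derivative, and the expected payment of a truthful sensor times posterior precision is a tangent line to that function. One comparison with this tangent rules out all deviations in effort and report together. The argument also closes a gap: the original proof relies on concavity of the expected utility, which can fail under the hypothesis of the theorem.
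\end{abstract}

\section{Introduction}
In crowdsensing, accurate measurements are costly to the agents who take them, and the estimator may never learn the true value. Payments must therefore reward both effort and honesty on the basis of the reports alone.

The tools for this are well established. Peer prediction scores one agent's report against another's~\cite{miller}, and the scale of a scoring rule can be used to control how much precision a forecaster acquires~\cite{osband,papa}. Contracts for sensors that may both shirk and misreport were studied in~\cite{dobakh}. Chen, Ghavidel, Gupta, and Huang~\cite{chen} treated general effort costs. Their main result~\cite[Theorem~1]{chen} is that a quadratic peer payment achieves a required accuracy at the least possible expense, provided that the costs satisfy condition~(\ref{eq:cond}) below.

The only earlier proof of this theorem that we know is the one in~\cite[Appendix~A]{chen}. It finds the best report from two covariance calculations, computes the resulting utility, solves a first-order condition in the effort, and then appeals to concavity. The last step is not justified by~(\ref{eq:cond}). The closest related arguments are those of Cai, Daskalakis, and Papadimitriou~\cite{cai} and of Farokhi, Shames, and Cantoni~\cite[Proposition~8]{farokhi}. They use quadratic peer payments for agents who cannot misreport, and their assumptions make the utility concave in the effort.

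We prove the theorem without solving the sensor's maximization problem. After multiplication by the posterior precision, the claim that no strategy earns more than it costs becomes the statement that a convex function lies above its tangent. No covariances, stationary points, or boundary cases are needed. The mechanism and the theorem belong to~\cite{chen}, and the general devices are classical: supporting lines in elicitation appear in Savage's work~\cite{savage}, and clearing a positive denominator is standard in fractional programming~\cite{dinkelbach}. Our contribution is to recognize the hypothesis and the payment constants of~\cite{chen} as the second derivative and the tangent of one function.

Sections~\ref{sec:model} and~\ref{sec:opt} recall the model and the estimator's problem. Section~\ref{sec:main} states the theorem, which is proved in Appendix~\ref{app:proof}. Section~\ref{sec:fail} records what the proof gives without~(\ref{eq:cond}). Section~\ref{sec:example} exhibits the failure of concavity, and Section~\ref{sec:summary} is a summary.

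\paragraph*{Notation}
We write $\mathcal{N}(m,\sigma^2)$ for the Gaussian law with mean $m$ and variance $\sigma^2$. Precision means reciprocal variance, and MSE means mean squared error. Primes denote derivatives, which are one-sided at endpoints. Reports that agree almost surely are identified.

\section{Problem Statement}\label{sec:model}
\paragraph*{Estimation Setup}
The model is that of~\cite{chen}. The unknown is $X\sim\mathcal{N}(0,\xi_x^{-1})$, where $\xi_x>0$. Each sensor $i=1,\dots,N$ chooses an effort $\xi_i\in[0,\xi_{iu}]$ and observes
\begin{equation*}
y_i=X+v_i,\qquad v_i\sim\mathcal{N}(0,\xi_i^{-1}),
\end{equation*}
with $X,v_1,\dots,v_N$ independent. A sensor with $\xi_i=0$ observes nothing, and we then put $y_i=0$.

Given $y_i$, the density of $X$ is proportional to $\exp(-[\xi_xx^2+\xi_i(y_i-x)^2]/2)$. It is thus Gaussian with precision $\xi_x+\xi_i$, and its mean is the local estimate $\hat{x}_i=\xi_iy_i/(\xi_x+\xi_i)$. Hence any $r$ computed from $y_i$ and independent randomness satisfies the usual minimum MSE bound
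\begin{equation}\label{eq:mmse}
\E[(r-X)^2]\ge\frac{1}{\xi_x+\xi_i},
\end{equation}
with equality if and only if $r=\hat{x}_i$. In the same way, the best estimate based on all the measurements and its MSE are
\begin{equation}\label{eq:global}
\hat{x}_g=\frac{\sum_i\xi_iy_i}{\xi_x+\sum_i\xi_i},
\qquad
\Sigma_g=\frac{1}{\xi_x+\sum_i\xi_i}.
\end{equation}

\paragraph*{Effort Cost}
Effort $\xi_i$ costs sensor $i$ the amount $c_i(\xi_i)$.
\begin{assumption}
Each $c_i$ is twice differentiable on $[0,\xi_{iu}]$, with $c_i(0)=0$ and $c_i'>0$.
\end{assumption}

\paragraph*{Formulation as a Mechanism Design Problem}
A strategy $s_i=(\xi_i,\hat{x}_{ri},y_{ri})$ consists of an effort, a reported estimate, and a reported measurement. The reports may be arbitrary measurable functions of $y_i$ and of independent private randomness. The estimator announces payments $p_i$ and a fusion rule, both depending on the reports. Sensor $i$ maximizes its expected utility $\E[p_i]-c_i(\xi_i)$.

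The \emph{estimator's problem} is to minimize $\sum_i\E[p_i]$ subject to three requirements: the sensors play a Nash equilibrium, their expected utilities are nonnegative, and the fused estimate has MSE at most a given $\Sigma_t>0$.

\section{Optimization Problem at the Estimator}\label{sec:opt}
No fusion of the reports has MSE below $\Sigma_g$, and every sensor must be paid at least its cost in expectation. The expected total payment is therefore at least the value of
\begin{equation}\label{eq:alloc}
\begin{split}
\min_{\xi}\quad&\sum_{i=1}^Nc_i(\xi_i)\\
\text{s.t.}\quad&\xi_x+\sum_{i=1}^N\xi_i\ge\Sigma_t^{-1},\qquad \xi_i\in[0,\xi_{iu}].
\end{split}
\end{equation}
To attain this bound, Chen \emph{et al.}~\cite[(9)]{chen} assume that
\begin{equation}\label{eq:cond}
2c_i'(\xi_i)+(\xi_x+\xi_i)c_i''(\xi_i)>0\quad\text{for all $i$ and $\xi_i$.}
\end{equation}

\begin{remark}
By the product rule, the left side of~(\ref{eq:cond}) is the second derivative of
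\begin{equation}\label{eq:g}
g_i(\xi_i)=(\xi_x+\xi_i)\,c_i(\xi_i).
\end{equation}
\end{remark}

\section{Optimal Mechanism When (\ref{eq:cond}) Holds}\label{sec:main}
Fix target efforts $\tilde{\xi}_i\in[0,\xi_{iu}]$, and assign to each sensor $i$ a peer $j\ne i$ with $\tilde{\xi}_j>0$. The mechanism of~\cite{chen} pays
\begin{equation}\label{eq:pay}
p_i=\gamma_i-\beta_i(\hat{x}_{ri}-y_{rj})^2,
\end{equation}
where
\begin{align}
\beta_i&=(\xi_x+\tilde{\xi}_i)^2c_i'(\tilde{\xi}_i)>0,\label{eq:beta}\\
\gamma_i&=\beta_i\left(\frac{1}{\xi_x+\tilde{\xi}_i}+\frac{1}{\tilde{\xi}_j}\right)+c_i(\tilde{\xi}_i).\label{eq:gamma}
\end{align}
The requirement $\tilde{\xi}_j>0$ is implicit in~\cite{chen}, since $\gamma_i$ is otherwise undefined. The reported measurements are fused by~(\ref{eq:global}), with the targets as the precisions.

\begin{theorem}[Chen, Ghavidel, Gupta, and Huang]\label{th:main}
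Suppose that~(\ref{eq:cond}) holds. Under the payments (\ref{eq:pay})--(\ref{eq:gamma}), the strategies
\begin{equation*}
s_i^*=(\xi_i=\tilde{\xi}_i,\ \hat{x}_{ri}=\hat{x}_i,\ y_{ri}=y_i)
\end{equation*}
form a Nash equilibrium $s^*$, at which $\E[p_i]=c_i(\tilde{\xi}_i)$ for every $i$. In particular, if $\tilde{\xi}$ solves~(\ref{eq:alloc}), the mechanism solves the estimator's problem.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:proof}.
\end{IEEEproof}

The idea is that a truthful sensor's expected payment has the form $a-\beta_i/(\xi_x+\xi_i)$ for a constant $a$. Multiplying by $\xi_x+\xi_i$ turns the payment into a straight line and the cost into the convex function $g_i$. The constants (\ref{eq:beta}) and~(\ref{eq:gamma}) are those that make the line tangent to $g_i$ at the target.

The equality case of the proof gives~\cite[Corollary~1]{chen} as well.

\begin{corollary}
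Suppose that~(\ref{eq:cond}) holds and that a nonstrategic sensor $h$, with known precision $\tilde{\xi}_h>0$, always reports $y_h$. Let $h$ be the peer of every strategic sensor, and ask these sensors for estimates only. Then $(\xi_i,\hat{x}_{ri})=(\tilde{\xi}_i,\hat{x}_i)$ is strictly dominant for each of them, so the equilibrium is unique.
\end{corollary}
\begin{IEEEproof}
The chain~(\ref{eq:chain}) in Appendix~\ref{app:proof} now holds whatever the other strategic sensors do. Its first inequality is strict unless $\hat{x}_{ri}=\hat{x}_i$, by~(\ref{eq:mmse}). Its second is strict unless $\xi_i=\tilde{\xi}_i$, because $g_i''>0$. Thus the stated strategy has utility zero and every other has negative utility.
\end{IEEEproof}

\section{The Same Mechanism When (\ref{eq:cond}) Does Not Hold}\label{sec:fail}
For costs that violate~(\ref{eq:cond}), Chen \emph{et al.} use a separate, sub-optimal mechanism that induces maximum effort. We do not revisit it, but the tangent shows exactly when the optimal mechanism still works.

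\begin{corollary}
Without assuming~(\ref{eq:cond}), the profile $s^*$ is a Nash equilibrium under (\ref{eq:pay})--(\ref{eq:gamma}) if and only if every $g_i$ lies on or above its tangent at $\tilde{\xi}_i$ throughout $[0,\xi_{iu}]$.
\end{corollary}
\begin{IEEEproof}
This property is the only consequence of~(\ref{eq:cond}) used in Appendix~\ref{app:proof}, so it is sufficient. Conversely, truthful reporting makes the first inequality in~(\ref{eq:chain}) an equality at every effort. An effort at which $g_i$ is below the tangent therefore earns positive utility, whereas $s_i^*$ earns zero.
\end{IEEEproof}

\section{A Numerical Example}\label{sec:example}
The concavity inequality~\cite[(41)]{chen} agrees with~(\ref{eq:cond}) at the target effort, but it can fail elsewhere. Take $N=2$, $\xi_x=1$, $\Sigma_t=1/6$, and $c_i(\xi_i)=\ln(1+\xi_i)$ on $[0,4]$. Then $g_i''(\xi_i)=1/(1+\xi_i)$, so~(\ref{eq:cond}) holds.

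Since costs increase, a solution of~(\ref{eq:alloc}) has $\xi_1+\xi_2=5$, and hence $1\le\xi_1\le4$. On this segment the total cost is $\ln[10+(\xi_1-1)(4-\xi_1)]$, so $\tilde{\xi}=(1,4)$ is optimal. For these targets $\beta_1=2$, and the expected utility of a truthful sensor~1 against $s_2^*$ is
\begin{equation*}
1+\ln2-\frac{2}{1+\xi_1}-\ln(1+\xi_1).
\end{equation*}
Its second derivative is $(\xi_1-3)/(1+\xi_1)^3$, which is positive on $(3,4]$. Theorem~\ref{th:main} covers this instance, although the utility is not concave.

\section{Summary}\label{sec:summary}
The main theorem of~\cite{chen} follows from the minimum MSE bound and one tangent-line inequality. The same comparison gives the equilibrium, the expected payment, and strict dominance against an honest peer. It applies to all costs allowed by the theorem, including those for which the expected utility is not concave.

\appendices
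\section{Proof of Theorem~\ref{th:main}}\label{app:proof}
Let sensor $i$ use any strategy while its peer plays $s_j^*$. The noise $v_j$ has mean zero and is independent of $\hat{x}_{ri}-X$, so
\begin{equation*}
\E[p_i]=\gamma_i-\beta_i/\tilde{\xi}_j-\beta_i\E[(\hat{x}_{ri}-X)^2],
\end{equation*}
where the value $-\infty$ is allowed. For $g_i(\xi_i)=(\xi_x+\xi_i)c_i(\xi_i)$, definitions (\ref{eq:beta}) and~(\ref{eq:gamma}) read
\begin{equation*}
\beta_i=(\xi_x+\tilde{\xi}_i)g_i'(\tilde{\xi}_i)-g_i(\tilde{\xi}_i),
\qquad
\gamma_i-\beta_i/\tilde{\xi}_j=g_i'(\tilde{\xi}_i),
\end{equation*}
and condition~(\ref{eq:cond}) reads $g_i''>0$. By~(\ref{eq:mmse}) and then by convexity,
\begin{equation}\label{eq:chain}
\begin{split}
(\xi_x+\xi_i)\E[p_i]
&\le(\xi_x+\xi_i)g_i'(\tilde{\xi}_i)-\beta_i\\
&=g_i(\tilde{\xi}_i)+g_i'(\tilde{\xi}_i)(\xi_i-\tilde{\xi}_i)\\
&\le g_i(\xi_i)=(\xi_x+\xi_i)c_i(\xi_i).
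\end{split}
\end{equation}
Both inequalities are equalities at $s_i^*$. Thus no strategy is paid more than its cost in expectation, and $s_i^*$ is paid exactly its cost. Hence $s^*$ is a Nash equilibrium with $\E[p_i]=c_i(\tilde{\xi}_i)$.

If $\tilde{\xi}$ solves~(\ref{eq:alloc}), then at $s^*$ the utilities are zero, the MSE is at most $\Sigma_t$ by~(\ref{eq:global}), and the expected total payment equals the lower bound of Section~\ref{sec:opt}.\hfill$\blacksquare$

\end{document}
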